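\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}
\centerline{\textbf{\Large The Uniformed Patroller Game with a Mobile Attacker}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
\noindent In the uniformed patroller game of Alpern and Katsikas, an Attacker waits at one node and times her attack by the visits of a Markovian Patroller. We let the Patroller use any random walk, with any memory, and we let the Attacker move at his speed. She sees his position and heading when he is within distance $r$, and her attack takes $m\geq r+3$ periods. Put $j=\lfloor (m-1-r)/2\rfloor$. For every network $Q$ with each edge divided into $N$ steps, and $m=o(N)$, we prove that the value is asymptotic to $\lambda(Q)j/N$, where $\lambda(Q)$ is the critical parameter of an explicit nonlinear equation. For $m=3$ and $r=0$ we find the exact value on every tree, in terms of the largest eigenvalue of a matrix indexed by the leaves. The formula remains exact for longer attacks when each edge is divided into $j$ steps, provided $r<j$ and $m\neq4$. On the line with $n$ nodes, for $m=o(n)$, the value is asymptotic to $0.5569\ldots\times j/n$. On the circle it is asymptotic to $2j/(en)$.
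\end{abstract}

\section{Introduction}

An Attacker who can recognize the Patroller may use this in two ways. She may $(i)$ wait at her target and choose her moment from his comings and goings, or $(ii)$ follow him until he heads the wrong way and then hurry to a target behind his back. The first possibility was modeled by \citet{AK}. This paper is about the second.

In the patrolling game of \citet{AMP}, the Attacker chooses a node and $m$ consecutive periods. The Patroller chooses a walk, and he wins if it visits that node in one of those periods. \citet{AK} give him a uniform, so that she sees him when he is at her node. They restrict him to Markov chains on the nodes, and they solve stars for several attack durations and some small networks numerically. Their conclusion proposes two extensions. One is a search-evasion game in which the Attacker sees further and may change her node. The other, which they expect to be difficult, allows the Patroller arbitrary mixtures of walks.

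We make both extensions at once. The Attacker moves as fast as the Patroller. Within distance $r$ she sees where he is and which edge he takes next. The parameter that matters is
\begin{equation}\label{j}
j=\left\lfloor \frac{m-1-r}{2}\right\rfloor ,
\end{equation}
and we assume throughout that $j\geq 1$.

We have two main results. The first (Proposition \ref{tree}) is exact. For $m=3$ and $r=0$, the value $V$ on any tree with at least two edges is given by
\[
\frac{V}{1-V}=\sup_{z>1}\frac{z^2-1}{\Lambda(z)},
\]
where $\Lambda(z)$ is the largest eigenvalue of the matrix $(z^{d(\ell,\ell')})$ indexed by the leaves. The same number is the value for longer attacks once each edge is divided into $j$ steps, provided $r<j$ and $m\neq4$. The second (Proposition \ref{general}) covers networks of every shape. If each edge of a fixed network $Q$ is divided into $N$ steps and $m=o(N)$, then $V\sim\lambda(Q)j/N$. Here $\lambda(Q)$ is the threshold beyond which an equation for the Patroller's turning rate has no bounded solution. In both results the upper bound applies to all patrols, whatever their memory.

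The example that motivated \citet{AK} is a uniformed policeman on a subway train. A mugger can also walk between the cars, and our results solve that version for short attacks on a long train. They also give the cost of the uniform. When $m\to\infty$ with $m=o(n)$ and $r=o(m)$, it divides the interception probability by $3.591\ldots$ on a line of $n$ nodes and by $e$ on a circle. In the setting of our second result, no network with unique shortest paths between its junctions does better than the circle. On a comb with $n$ nodes, for $m=3$ and $r=0$, the factor is of order $n$.

The game without a uniform was solved on the line by \citet{PALM}. Its continuous version was solved for brief attacks on all networks by \citet{ABLP}, and for trees by \citet{BL}. With a uniform, \citet{ACKL} treat the star for all $m$, with a stationary Attacker and a Markovian Patroller, and find that the uniform can cost a factor of four. \citet{Lin} gives a perimeter model in which it costs nothing.

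Our model is also related to work in robotics and graph searching. \citet{BGRCA} compute patrols by mathematical programming against an intruder who moves along paths and has limited vision. Patrols that reverse direction at random, as ours do, were studied on perimeters and fences by \citet{AKK}. \citet{CDST} study a moving robber who knows the cop's deterministic patrol in advance.

Section \ref{model} defines the game and gives one general tool for each player. Section \ref{trees} treats trees, Sections \ref{lines} and \ref{circles} the line and the circle, and Section \ref{networks} general networks. Section \ref{end} concludes.

\section{Formal Model}\label{model}

Let $G$ be a finite connected simple graph with distance $d$ and diameter $D$. In each period a player stays put or moves to an adjacent node. A \textit{patrol} is any probability distribution on infinite walks $X_0,X_1,\dots$. A \textit{history} is an initial part of the walk that has positive probability.

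The Attacker knows the patrol but not its realization. She starts where she likes and follows a walk $Y_0,Y_1,\dots$. If $d(X_t,Y_t)\leq r$, she observes $X_t$ and $X_{t+1}$ before choosing $Y_{t+1}$. Otherwise she learns only that he is out of sight. For $r=0$ this is the information of Section 6.3 of \citet{AK}, where she sees the edge by which he leaves her node. Meeting him before the attack does her no harm.

She may begin her attack at $Y_t$ in any period $t\geq D$. The first $D$ periods let the patrol get under way. The Patroller wins if he visits that node in one of the periods $t,\dots,t+m-1$, or if she never attacks. The \textit{value} $V(G,m,r)$ is the supremum over patrols of the infimum, over her strategies, of his probability of winning. An attack in period $D$ at a uniformly random node shows that $V\leq m/n$ when $G$ has $n$ nodes.

\subsection{Records and guarantees}

A \textit{record} is a walk $y_0,\dots,y_t$ with $t\geq D$, together with a list of observations for periods $0,\dots,t$. Let $R$ be the event that an Attacker on this walk makes these observations. Let $I$ be the event that the Patroller visits $y_t$ in one of the periods $t,\dots,t+m-1$. Both events depend on finitely many $X_s$. A patrol \textit{guarantees} $v$ if $P(I\cap R)\geq vP(R)$ for every record. Such a patrol wins with probability at least $v$, as we see by conditioning on the record at which she attacks.

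Conversely, suppose that no patrol guarantees $v$. Then every patrol has a record with $P(I\cap R)<vP(R)$ and $P(R)>\delta$ for some $\delta>0$. These are open conditions on the weakly compact set of patrols. Hence finitely many records and a single $\delta$ suffice for all patrols.

The Attacker now makes a sequence of trials of a fixed length, separated by $D$ periods for repositioning. The law of the Patroller's walk from the start of a trial, given that all earlier trials failed, is itself a patrol. She follows the record chosen for this patrol and attacks if her observations match it. Otherwise the trial fails. Each trial leads to an attack with conditional probability above $\delta$, and that attack is intercepted with conditional probability below $v$. So $V\leq v$, and we have the following.

\begin{proposition}\label{records}
The value $V(G,m,r)$ is the supremum of the numbers $v$ that some patrol guarantees.
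\end{proposition}

A patrol that guarantees $v>0$ visits every node infinitely often, almost surely. To see this, apply the guarantee to an Attacker who stays at that node, in successive blocks of $m$ periods.

\subsection{What the Attacker can learn}

Fix a node $i$ and put
\[
\varphi_s=s+d(X_s,i).
\]
This is the earliest period in which the Patroller can now be at $i$. It is unchanged by a step towards $i$, and it increases by $1$ or $2$ at every other step.

Consider a record ending at node $i$ in period $t$, and let $S$ be the first period with $\varphi_S>t+r$. We have $S\geq1$ because $\varphi_0\leq D\leq t$. If she sees him in a period $s\leq t$, then
\begin{equation}\label{cone}
\varphi_s\leq s+r+d(y_s,i)\leq t+r ,
\end{equation}
so $s<S$. Hence the event $R$ is determined by $X_0,\dots,X_S$. Also, by \eqref{j}, a visit to $i$ in any period of $(t+r,\,t+r+2j]$ intercepts the attack.

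Say that he walks \textit{straight} to $i$ if he follows a shortest path without pausing. Let $S=S_1<S_2<\dots$ be the periods, from $S$ on, in which $\varphi$ increases. Then $t+r<\varphi_{S_k}\leq t+r+2k$. If he walks straight to $i$ from period $S_k$ for some $k\leq j$, he therefore intercepts the attack. Whether he does so is settled by period $S_{k+1}$. This proves the following.

\begin{proposition}\label{lower}
(i) For a record ending at $i$ in period $t$, the event $R$ is determined by $X_0,\dots,X_S$, and any visit to $i$ during $(t+r,\,t+r+2j]$ intercepts the attack.

(ii) Suppose that for every node $i$, and after every history whose last step is not towards $i$, the Patroller walks straight to $i$ with probability at least $p$. Then he guarantees $1-(1-p)^j$.
\end{proposition}

\subsection{Shadowing and sprinting}\label{shadow}

Now let a patrol guarantee $v$. Take a history $h=(h_0,\dots,h_{s+1})$ with $s\geq D$, and a node $i$ with
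\[
d(h_{s+1},i)=d(h_s,i)+1\quad\text{and}\quad d(h_s,i)\geq r .
\]
If $h_s=i$, assume also that $m$ is odd. We build a record whose event $R$ is exactly $h$.

Let $y_s$ be at distance $r$ from $h_s$ on a shortest path to $i$. Working backwards in time, obtain $y_{k-1}$ from $y_k$ by one step towards $h_{k-1}$, or by no step if $y_k=h_{k-1}$. By induction $d(y_k,h_k)\leq r$ for all $k\leq s$, so an Attacker on this walk sees all of $h$. From $y_s$ she walks straight to $i$ and arrives in period $t=\varphi_s-r$. On the event $h$ we have $\varphi_{s+1}>t+r$, so by \eqref{cone} she does not see him after period $s$. This is the required record.

If $h_s\neq i$, she attacks on arrival. She finishes in period $\varphi_s-r+m-1\leq\varphi_{s+1}+2j-1$. If $h_s=i$, then $r=0$ and $m=2j+1$. She waits one period, in which she does not see him, and then attacks, again finishing by period $\varphi_{s+1}+2j-1$. In both cases an interception must come after period $s$. The guarantee gives
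\begin{equation}\label{sprint}
P\bigl(\text{he reaches $i$ in fewer than $d(h_{s+1},i)+2j$ further steps}\mid h\bigr)\geq v .
\end{equation}

We use \eqref{sprint} on a coarser scale. Suppose that $G$ is obtained from a simple graph $H$ by replacing each edge with a path of length at least $j$. We call the nodes of $H$ \textit{checkpoints}. The \textit{trace} of the Patroller's walk is the sequence of checkpoints he visits, with consecutive repetitions deleted. It is a walk on $H$ without pauses.

For a directed edge $f=(u,w)$ of $H$, write $\bar f=(w,u)$. An \textit{$f$-history} is a history of more than $D$ steps that ends at the moment the trace moves from $u$ to $w$. When $f$-histories exist, put
\[
\beta_f=\inf_{h}P(\text{the next step of the trace is }\bar f\mid h),
\]
where $h$ ranges over the $f$-histories. Thus $\beta_f$ is the least probability of turning back after $f$.

Apply \eqref{sprint} to an $f$-history and a checkpoint $i$. On the event in \eqref{sprint}, the trace from $w$ to its first visit to $i$ has length less than $d(w,i)+2j$, measured in $G$. It cannot repeat a checkpoint. If it did, deleting the closed part would save at least $2j$ steps and leave a walk shorter than $d(w,i)$. We have shown the following.

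\begin{proposition}\label{upper}
Let a patrol guarantee $v$, and let $f=(u,w)$. Let $i$ be a checkpoint with $d(w,i)>r$ such that some shortest path from $w$ to $i$ begins along $\bar f$. If $d(w,i)=1$, assume that $m$ is odd. Then after any $f$-history, with probability at least $v$, the trace continues along a self-avoiding path from $w$ to $i$ of length less than $d(w,i)+2j$.
\end{proposition}

\section{Tree Networks}\label{trees}

Let $H$ be a tree with at least two edges, and let $G$ be obtained by replacing each edge of $H$ with a path. In this section $d$ denotes distance in $H$. Let $\Lambda_H(z)$ be the largest eigenvalue of the matrix $(z^{d(\ell,\ell')})$, where $\ell$ and $\ell'$ run over the leaves. This is the leaf block of the exponential distance matrix of \citet{BLP}. Define $v(H)$ by
\begin{equation}\label{formula}
\frac{v(H)}{1-v(H)}=\sup_{z>1}\frac{z^2-1}{\Lambda_H(z)} .
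\end{equation}

A leaf is \textit{ahead} of $f=(u,w)$ if it is nearer to $w$ than to $u$, and \textit{behind} $f$ otherwise. Write $f\to g$ if $g$ is a directed edge leaving $w$ and $g\neq\bar f$. Both bounds on the value pass through the following system, in which $x_f$ will be the probability of turning back onto $f$:
\begin{equation}\label{system}
x_f=v\ \ \text{if $f$ ends at a leaf},\qquad x_f(1-x_{\bar f})=\sum_{g:\,f\to g}x_g\ \ \text{otherwise}.
\end{equation}

\subsection{The patrol}

Suppose that every path replacing an edge of $H$ has length at most $j$. Fix $z>1$ and a positive eigenvector $(b_\ell)$ for $\Lambda_H(z)$. Put $\psi(u)=\sum_\ell b_\ell z^{d(u,\ell)}$. For $f=(u,w)$ define
\[
x_f=1-\frac{\psi(w)}{z\psi(u)}=\frac{1-z^{-2}}{\psi(u)}\sum_{\ell\text{ ahead of }f}b_\ell z^{d(u,\ell)}\in(0,1).
\]
The first expression gives $(1-x_f)(1-x_{\bar f})=z^{-2}$. The second shows that the values on the edges leaving an internal node sum to $1-z^{-2}$. So if $w$ is internal,
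\[
\sum_{g:\,f\to g}x_g=1-z^{-2}-x_{\bar f}=x_f(1-x_{\bar f}).
\]
If $w$ is a leaf, then
\[
\frac{x_f}{1-x_f}=\frac{z\psi(u)-\psi(w)}{\psi(w)}=\frac{(z^2-1)b_w}{\Lambda_H(z)b_w}.
\]
Thus \eqref{system} holds with $v/(1-v)=(z^2-1)/\Lambda_H(z)$.

The Patroller crosses the edges of $H$ at full speed and reflects at the leaves. On reaching an internal node of $H$ along $f$, he turns back with probability $x_{\bar f}$ and takes each $g$ with $f\to g$ with probability $x_g/x_f$. By \eqref{system} these probabilities sum to $1$. Let $g_1=\bar f,g_2,\dots,g_k$ be the path to any leaf behind $f$. After crossing $f$ he follows this path with probability at least
\[
x_{g_1}\cdot\frac{x_{g_2}}{x_{g_1}}\cdots\frac{x_{g_k}}{x_{g_{k-1}}}=v .
\]

Now take a record ending at $i$ in period $t$, and condition on $X_0,\dots,X_S$. His last step was away from $i$, along some edge $f$ of $H$. He completes $f$ within $j-1$ further steps, and at that moment $t+r<\varphi\leq t+r+2j$. The node $i$ lies on the path from there to some leaf behind $f$, so he walks straight to $i$ with probability at least $v$. By Proposition \ref{lower}(i) the patrol guarantees $v$. Optimizing over $z$ gives $V\geq v(H)$.

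\subsection{The upper bound}

Suppose now that every path has length at least $j$, that $r<j$, and that $m\neq4$. Then $j=1$ forces $m=3$, so Proposition \ref{upper} applies to every leaf behind every edge. Let a patrol guarantee $v>0$. Every leaf is visited infinitely often, so $f$-histories exist for all $f$. If $f$ does not end at a leaf then $\beta_f<1$, because after an $\bar f$-history the trace may cross $f$ and go straight on.

For $\ell$ ahead of $f$, let $W(f,\ell)$ be the product of $(1-\beta_g)^{-1}$ over the edges $g$ of the path that starts with $f$ and ends at $\ell$, omitting the last edge. Let $\pi_h(\ell)$ be the probability that after the $f$-history $h$ the trace goes straight on to $\ell$. We claim that
\begin{equation}\label{weights}
\sum_{\ell\text{ ahead of }f}W(f,\ell)\,\pi_h(\ell)\leq1 .
\end{equation}
If $f$ ends at a leaf, both factors equal $1$. Otherwise, condition on the next step of the trace and use induction. The sum is at most $(1-\beta_f)^{-1}$ times the probability of not turning back, and this proves the claim.

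Next take an $\bar f$-history. For each $\ell$ ahead of $f$, Proposition \ref{upper} says that the trace turns onto $f$ and goes straight to $\ell$ with probability at least $v$. Multiply by $W(f,\ell)$, sum over $\ell$, and apply \eqref{weights} after the turn. The result is
\[
x_f:=v\sum_{\ell\text{ ahead of }f}W(f,\ell)\leq\beta_{\bar f}\leq1 .
\]
Here $x_f=v$ if $f$ ends at a leaf. For other edges, $\sum_{f\to g}x_g=x_f(1-\beta_f)\leq x_f(1-x_{\bar f})$, that is,
\begin{equation}\label{super}
x_f\geq x_fx_{\bar f}+\sum_{g:\,f\to g}x_g .
\end{equation}

Fix $0<v'<v$. Multiplying every $x_f$ by $v'/v$ preserves \eqref{super} and makes all entries less than $1$. The right side of \eqref{super} is increasing in $x$. Iterating it from zero, with the edges into leaves held at $v'$, therefore gives a solution of \eqref{system} for $v'$ with all entries in $(0,1)$. From now on $x$ denotes this solution.

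If $f$ enters an internal node $w$, then \eqref{system} gives $(1-x_f)(1-x_{\bar f})=1-\sum_{g\text{ leaving }w}x_g$. So this product is the same for all edges at $w$, and hence for all edges of $H$. Write it as $z^{-2}$, with $z>1$. Since $H$ is a tree, there is a positive function $\psi$ with $\psi(w)=z(1-x_f)\psi(u)$ for every $f=(u,w)$. Put
\[
\tau_f=z\psi(u)-\psi(w)=z\psi(u)x_f .
\]
In these terms \eqref{system} says that $\tau_f=\psi(w)v'/(1-v')$ when $w$ is a leaf, and $\tau_f=z\sum_{f\to g}\tau_g$ otherwise. Hence
\[
\tau_f=\frac{v'}{1-v'}\sum_{\ell\text{ ahead of }f}\psi(\ell)z^{d(w,\ell)},
\]
and
\[
(z^2-1)\psi(w)=\tau_f+z\tau_{\bar f}=\frac{v'}{1-v'}\sum_{\ell}\psi(\ell)z^{d(w,\ell)} .
\]
Taking $w$ to be a leaf, we see that $(\psi(\ell))$ is a positive eigenvector of $(z^{d(\ell,\ell')})$. By the Perron--Frobenius theorem its eigenvalue is $\Lambda_H(z)$. So $v'/(1-v')=(z^2-1)/\Lambda_H(z)$, which gives $v'\leq v(H)$. Letting $v'\uparrow v$ and using Proposition \ref{records}, we obtain our first main result.

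\begin{proposition}\label{tree}
Let $G$ be obtained from a tree $H$ with at least two edges by replacing each edge with a path, and let $v(H)$ be given by \eqref{formula}.

(i) If all the paths have length at most $j$, then $V(G,m,r)\geq v(H)$.

(ii) If all have length at least $j$, and $r<j$ and $m\neq4$, then $V(G,m,r)\leq v(H)$.

\noindent In particular, $V(H,3,0)=v(H)$ for every such tree.
\end{proposition}

\begin{remark}
Take $m=3$ and $r=0$. For the star with $n\geq2$ leaves, $\Lambda(z)=1+(n-1)z^2$ and $V=1/n$. This agrees with the value found by \citet{AK} in their model.

For the comb formed by attaching a leaf to each node of a path with $n$ nodes, we have $nz^{n/3}\leq\Lambda(z)\leq nz^{n+1}$. The upper bound comes from the row sums, and the lower bound from the all-ones vector and Jensen's inequality. So $V=\Theta(n^{-2})$. An unseen Patroller obtains $1/(2n)$ just by standing at a random node.
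\end{remark}

\section{The Line Network $L_n$}\label{lines}

For a path with $q\geq2$ edges we have $\Lambda(z)=1+z^q$. The corresponding value $v_q$ satisfies
\[
\frac{v_q}{1-v_q}=\sup_{z>1}\frac{z^2-1}{1+z^q}.
\]
Putting $z=e^{s/q}$ shows that $qv_q\to2\omega$, where
\[
\omega=\max_{s>0}\frac{s}{1+e^s}=0.27846\ldots
\]
is the root of $\omega e^{\omega+1}=1$. The line $L_n$ has $n-1$ edges. It can be cut into $\lceil(n-1)/j\rceil$ paths of length at most $j$, or into $\lfloor(n-1)/j\rfloor$ paths of length at least $j$. Proposition \ref{tree} therefore gives the following.

\begin{proposition}\label{line}
Let $r<j$, $m\neq4$ and $n-1\geq2j$. Then
\[
v_{\lceil(n-1)/j\rceil}\leq V(L_n,m,r)\leq v_{\lfloor(n-1)/j\rfloor}.
\]
The two bounds agree when $j$ divides $n-1$. If $m=o(n)$, then $V(L_n,m,r)\sim2\omega j/n$.
\end{proposition}

Section \ref{networks} shows that the asymptotic formula needs neither $r<j$ nor $m\neq4$. Table \ref{table} compares small cases with the values of \citet{AK}. Already on $L_5$, a Patroller who remembers his last step does better against a mobile Attacker than their Markovian Patroller does against a stationary one.

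\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline\hline
 & $L_3$ & $L_4$ & $L_5$ & $L_{10}$\\ \hline
Markovian Patroller, stationary Attacker & $0.5$ & $0.25$ & $0.1464$ & \\
Unrestricted Patroller, mobile Attacker & $0.5$ & $0.25$ & $0.1716$ & $0.0674$\\
\hline\hline
\end{tabular}
\caption{Values for $m=3$ and $r=0$.}\label{table}
\end{table}

On a train of ten cars with $m=7$ and $r=0$, the value is exactly $v_3=1/4$, attained at $z=2$. The policeman reflects at the ends and otherwise turns only in cars $4$ and $7$. There he turns with probability $1/4$ if he has come from the nearer end, and with probability $1/2$ otherwise.

\section{The Circle Network $C_n$}\label{circles}

Let $m=o(n)$. Suppose that the Patroller never pauses and reverses direction with probability $2/n$ in each period. He then walks straight to any given node with probability at least $(2/n)(1-2/n)^{n/2}$. By Proposition \ref{lower}(ii) he guarantees $(1+o(1))\,2j/(en)$.

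Conversely, let a patrol guarantee $v>0$. Place checkpoints $j$ steps apart, with one gap of length in $[j,2j)$. Let $\beta$ be the least of the numbers $\beta_f$ that are defined, and put $q=\lfloor n/(2j)\rfloor-2$. The checkpoint $q$ places behind him is at distance at most $(q+1)j\leq n/2-j$, so the other way round is longer by at least $2j$. By Proposition \ref{upper}, with probability at least $v$ the trace turns and then goes straight on $q-1$ times. Hence
\[
v\leq\beta(1-\beta)^{q-1}\leq\frac{1}{e(q-1)} .
\]
The two bounds agree asymptotically.

\begin{proposition}\label{circle}
If $m=o(n)$, then $V(C_n,m,r)\sim 2j/(en)$.
\end{proposition}

\section{General Networks}\label{networks}

Fix a connected simple graph $Q$ with $\mu\geq1$ edges, regarded as a metric space in which each edge has length $1$. Rational lengths, loops and parallel edges reduce to this case by rescaling and subdividing. Let $Q_N$ be the graph obtained by dividing each edge into $N$ steps. We speak of the \textit{vertices} of $Q$ and the \textit{nodes} of $Q_N$, and we measure lengths in $Q$. The parameters $m$ and $r$ may depend on $N$, subject to $j\geq1$ and $m=o(N)$.

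\subsection{The turning equation}

A \textit{heading} $\xi$ is an interior point of an edge together with a direction, and $\bar\xi$ is its reverse. A heading is \textit{regular} if the point is not the midpoint of the edge. The \textit{routes} of $\xi$ are the maximal shortest paths that start at $\xi$ in its direction. The vertices cut the routes into \textit{legs}, and a leg may belong to several routes. Choose a constant $K$ larger than the number of vertices and larger than the number of routes of any heading.

Let $a\geq0$ be a bounded measurable function of the heading, to be thought of as a rate of turning back. Write $a(\sigma)$ for its integral along a directed path $\sigma$. Write $a(\gamma,A)$ for its integral along the route $\gamma$ up to the end of the leg $A$. Define
\begin{equation}\label{cover}
C_a(\xi)=\min\Bigl\{\sum_\gamma\nu_\gamma\;:\;\nu\geq0,\ \ \sum_{\gamma\supseteq A}\nu_\gamma e^{-a(\gamma,A)}\geq1\text{ for every leg }A\Bigr\},
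\end{equation}
where $\gamma$ runs over the routes of $\xi$. This is the least mass that must set out from $\xi$ for a unit mass to reach the end of every leg without turning. The \textit{turning equation} is
\begin{equation}\label{turning}
a(\bar\xi)=\lambda\,C_a(\xi)\quad\text{for every heading }\xi .
\end{equation}
Let $\lambda(Q)$ be the supremum of the $\lambda$ for which \eqref{turning} has a bounded solution. We need three elementary facts.

\medskip\noindent(a) \textit{The function $C_a$ increases with $a$, is continuous under bounded pointwise convergence of $a$, and satisfies $1\leq C_a(\xi)\leq K\max_\gamma e^{a(\gamma)}$.} These properties follow directly from \eqref{cover}. Consequently the iterates
\begin{equation}\label{iterates}
a_0=0,\qquad a_{k+1}(\bar\xi)=\lambda C_{a_k}(\xi)
\end{equation}
increase with $k$, and if they are uniformly bounded their limit solves \eqref{turning}. For $\lambda\leq e^{-K}/K$ they never exceed $1$, so $\lambda(Q)>0$.

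\medskip\noindent(b) \textit{The function $C_a$ is continuous on each open half of a directed edge.} Let the base point of $\xi$ be at distance $\theta$ from the vertex it faces. Its distance $\rho(u)$ to a vertex $u$ is an integer plus $\theta$ or an integer minus $\theta$, according to the direction in which a shortest path starts. Which case occurs does not change on $0<\theta<1/2$ or on $1/2<\theta<1$. A route through $u$ can be continued into another edge $uu'$ for a length $(1+\rho(u')-\rho(u))/2$. On such an interval this length is either constant or never a multiple of $1/2$. So the pattern of routes and legs is fixed, and the coefficients in \eqref{cover} are positive and continuous. This gives (b). In particular the iterates \eqref{iterates} are measurable.

\medskip\noindent(c) \textit{If $\xi$ is regular and $y$ is interior to a leg $A$, then every shortest path from the base point of $\xi$ to $y$ is an initial part of a route through $A$.} Such a path arrives in the direction of $A$, since otherwise the points just beyond $y$ would be nearer than $y$. This settles the first leg. For a later leg the path passes through the vertex at which $A$ begins. Since $\theta\neq1/2$, all shortest paths to that vertex start in the same direction.

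\subsection{The patrol}

Let $a$ be a bounded solution of \eqref{turning} with $\lambda>0$, and fix $0<\varepsilon<1$. The Patroller never pauses, and he may carry a route in his memory. He follows two rules.

\begin{itemize}
\item Suppose he reaches a node interior to an edge, with heading $\bar\xi$. Let $\nu$ attain the minimum in $C_a(\xi)$. For each route $\gamma$ of $\xi$, with probability $\lambda\nu_\gamma/N$ he turns back and adopts $\gamma$ in place of any earlier route. Otherwise he goes straight on. By \eqref{turning} he turns with total probability $a(\bar\xi)/N$.
\item Suppose he reaches a vertex. If he has a route that continues beyond it, he follows the route with probability $1-\varepsilon$. In all other cases he discards any route and leaves by a uniformly random edge.
\end{itemize}

Suppose that his last step was not towards the node $i$. The following estimates hold whatever his past and his current route.

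First let him be interior to an edge with heading $\bar\xi$, and let $i$ lie on a leg $A$ of a route of $\xi$. By (b), $a$ is continuous except at finitely many headings. Its Riemann sums therefore converge, uniformly over all parts of routes. So he walks straight to $i$ with probability at least
\[
\sum_{\gamma\supseteq A}\frac{\lambda\nu_\gamma}{N}\,(1-\varepsilon)^K e^{-a(\gamma,A)-o(1)}\geq(1-o(1))(1-\varepsilon)^K\frac{\lambda}{N}.
\]
In the remaining cases he is at a vertex, or a shortest path to $i$ starts straight ahead. He follows such a path with probability at least $(\varepsilon/K)^K(1-\sup a/N)^{KN}$, which is bounded away from zero as $N\to\infty$.

Since $j/N\to0$, Proposition \ref{lower}(ii) shows that he guarantees $(1-o(1))(1-\varepsilon)^K\lambda j/N$. Hence
\begin{equation}\label{liminf}
\liminf_{N\to\infty}\frac{N}{j}\,V(Q_N,m,r)\geq\lambda(Q).
\end{equation}
The case $m=3$, $r=0$, together with $V\leq m/n$, shows that $\lambda(Q)$ is finite.

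\subsection{The upper bound}

Put $\Delta=j/N$ and fix $\lambda>0$. Suppose that along some sequence of $N$ there are patrols guaranteeing $v=\lambda\Delta$. All limits below are taken along this sequence. We show that the iterates \eqref{iterates} are uniformly bounded, which gives $\lambda\leq\lambda(Q)$.

As checkpoints take the vertices and, on each edge, nodes $j$ steps apart starting from one end, with a last gap of at least $j$ and fewer than $2j$ steps. Let $H$ be the resulting graph. Since $r=o(N)$, the distance conditions of Proposition \ref{upper} hold for targets whose distance is bounded away from zero. Every cycle of $Q$ has length at least $3$. So if two points are joined by a path of length at most $1$, any other self-avoiding path between them is longer by at least $1$.

For large $N$, $f$-histories exist for every directed edge $f$ of $H$. Indeed, the trace arrives infinitely often at a checkpoint near the middle of any given edge of $Q$. By Proposition \ref{upper} it may then run straight to the end of that edge behind it, then to the other end, and then back again. For a directed path $\sigma$ in $Q$, let $B_N(\sigma)$ be the sum of $\beta_f$ over the edges $f$ of $H$ that lie in $\sigma$ and have its direction.

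\medskip\noindent\textit{Step 1: he cannot turn too often.} Divide each edge of $Q$ into quarters. Let $\sigma$ be a directed quarter that does not start at a leaf. Let $\sigma'$ be another directed quarter with the same starting point. Apply Proposition \ref{upper} to an edge $f$ in $\sigma$, with the last checkpoint of $\sigma'$ as the target. The trace must turn, and must then go straight on after each edge in $\sigma'$ except the last. Hence
\[
\lambda\Delta\leq\beta_f\,e^{1-B_N(\sigma')}.
\]
For large $N$ there are at least $1/(5\Delta)$ such edges $f$. With $c=\lambda/(5e)$ we get $B_N(\sigma)\geq ce^{B_N(\sigma')}$. The same holds with $\sigma$ and $\sigma'$ exchanged. If $B$ is the larger of the two sums and $B'$ the smaller, then $B\geq B'\geq ce^B\geq cB^2/2$. Therefore
\begin{equation}\label{apriori}
B_N(\sigma)\leq2/c .
\end{equation}

\medskip\noindent\textit{Step 2: he must turn at rate at least $a_k$.} We prove by induction on $k$ that
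\begin{equation}\label{claim}
\liminf\beta_{f_N}/\Delta\geq a_k(\zeta)\quad\text{whenever edges $f_N$ of $H$ converge to a regular heading $\zeta$.}
\end{equation}
This is trivial for $k=0$. Assume it for $k$. The edges of $H$ have length $\Delta$, apart from those that shrink to vertices. Fatou's lemma therefore gives
\begin{equation}\label{fatou}
\liminf B_N(\sigma)\geq a_k(\sigma)\quad\text{for every fixed directed path }\sigma .
\end{equation}

Let $f_N\to\bar\xi$ with $\xi$ regular, and fix $\eta>0$. In the interior of each leg $A$ of the routes of $\xi$, choose a closed interval $A^\circ$ with $a_k(A^\circ)>a_k(A)-\eta$ and a point $y_A$ beyond $A^\circ$. Let $i_A$ be a checkpoint nearest to $y_A$. By \eqref{fatou}, for large $N$ we have $B_N(A^\circ)\geq a_k(A)-\eta$ for every leg. A trace that has just entered $A$ then goes straight on to $i_A$ with conditional probability at most $e^{\eta-a_k(A)}$.

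Condition on any $f_N$-history. A \textit{prefix} $\alpha=(A_1,\dots,A_l)$ is an initial sequence of legs of a route. Let $p(\alpha)$ be the probability that the trace turns at once and follows $\alpha$ without deviation, up to and including its first step in $A_l$. All routes have the same first leg $A_1$, and we take $p(A_1)$ to be the probability of turning at once. To enter a further leg the trace must pass $i_{A_l}$, and different further legs give disjoint events. So
\begin{equation}\label{flow}
\sum_{A'}p(\alpha,A')\leq p(\alpha)\,e^{\eta-a_k(A_l)} .
\end{equation}

There are finitely many self-avoiding paths from the base point of $\xi$ to $y_A$, and their lengths vary continuously with the endpoints. By (c), for large $N$ every path to $i_A$ allowed in Proposition \ref{upper} follows a prefix that ends with $A$. Therefore
\begin{equation}\label{demand}
v\leq\sum_{\alpha\text{ ending with }A}p(\alpha)\,e^{\eta-a_k(A)} .
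\end{equation}

Put $\tilde p(\alpha)=p(\alpha)\prod_{s<l}e^{a_k(A_s)-\eta}$. By \eqref{flow}, the values of $\tilde p$ on the one-leg extensions of $\alpha$ sum to at most $\tilde p(\alpha)$. We can thus pass the mass $p(A_1)$ down the tree of prefixes so that each $\alpha$ receives at least $\tilde p(\alpha)$. The leaves of this tree are the routes. Let $\nu_\gamma$ be the mass received by $\gamma$, so that $\sum_\gamma\nu_\gamma=p(A_1)$. Then \eqref{demand} gives
\[
v\leq e^{K\eta}\sum_{\gamma\supseteq A}\nu_\gamma e^{-a_k(\gamma,A)}\quad\text{for every leg }A .
\]
So $e^{K\eta}\nu/v$ is feasible in \eqref{cover}, and
\[
p(A_1)\geq e^{-K\eta}\,v\,C_{a_k}(\xi)=e^{-K\eta}\,\Delta\,a_{k+1}(\bar\xi).
\]
How large $N$ had to be did not depend on the history, so the same bound holds for $\beta_{f_N}$. Letting $\eta\to0$ proves \eqref{claim} for $k+1$.

\medskip\noindent\textit{Step 3: the iterates are bounded.} By \eqref{apriori} and \eqref{fatou}, $a_k(\sigma)\leq2/c$ for every $k$ and every directed quarter $\sigma$ that does not start at a leaf. If $\bar\xi$ lies in a directed quarter that starts at a leaf, the only route of $\xi$ runs back to that leaf within the reverse quarter. So $a_{k+1}(\bar\xi)\leq\lambda e^{2/c}$ there. The integrals of $a_k$ along routes are thus bounded independently of $k$, and by (a) so are the functions $a_k$.

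Hence $\lambda\leq\lambda(Q)$. Combining this with Proposition \ref{records} and \eqref{liminf}, we obtain our second main result.

\begin{proposition}\label{general}
For every connected network $Q$ we have $0<\lambda(Q)<\infty$. If $N\to\infty$ with $m\geq r+3$ and $m=o(N)$, then
\[
V(Q_N,m,r)\sim\frac{\lambda(Q)}{N}\left\lfloor\frac{m-1-r}{2}\right\rfloor .
\]
For any given relative error, this value is approached by a patrol on $Q_N$ that does not depend on $m$ or $r$.
\end{proposition}

For a tree $Q$ we can evaluate the constant by taking $m=3$ and $r=0$ in Proposition \ref{tree}. Since $\Lambda_{Q_N}(e^{s/N})=\Lambda_Q(e^s)\geq e^s$, letting $N\to\infty$ in \eqref{formula} gives
\[
\lambda(Q)=\max_{s>0}\frac{2s}{\Lambda_Q(e^s)} .
\]
For a single edge this is $2\omega$, as claimed in Section \ref{lines}.

\begin{remark}
Suppose that the Attacker sees the Patroller's position but not his next edge. Our patrols keep their guarantees. In Section \ref{shadow} she can shadow him for one more period before she sprints. Summing over her later observations then gives \eqref{sprint} with $j+1$ in place of $j$. So the value lies between $(1+o(1))\lambda(Q)j/N$ and $(1+o(1))\lambda(Q)(j+1)/N$, and Proposition \ref{general} is unchanged when $m-r\to\infty$.
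\end{remark}

\subsection{The cost of the uniform}

Without a uniform the value on $Q_N$ is asymptotic to $m/(\mu N)$, as in the continuous game of \citet{ABLP}. The upper bound is again $m/n$. For the lower bound the Patroller picks a random edge of $Q$ and oscillates along it with a random phase, pausing for $m$ periods at each end. This intercepts every attack with probability at least $m/(\mu(N+m))$. By Proposition \ref{general}, the uniform therefore divides the value by a factor asymptotic to
\begin{equation}\label{price}
\frac{m}{2j}\cdot\frac{2}{\mu\lambda(Q)} .
\end{equation}
The first factor exceeds $1$, and it tends to $1$ when $m\to\infty$ with $r=o(m)$.

Call a vertex of degree at least $3$ a \textit{junction}, and suppose that any two junctions are joined by a unique shortest path. Two routes can separate, or merge into a common leg, only at a junction. So routes that have separated never share a leg again. Each route is then the only one through its last leg, and \eqref{turning} becomes
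\[
a(\bar\xi)=\lambda\sum_{\gamma}e^{a(\gamma)} .
\]

Write $\xi\sim\zeta$ if the headings $\xi$ and $\zeta$ point outwards from the two ends of a shortest path. This relation is symmetric. Any two distinct interior points carry at least one related pair of headings, so the related pairs have measure at least $\mu^2$. For a bounded solution with $\lambda>0$, the inequality $e^x\geq ex$ gives
\[
a(\xi)\geq e\lambda\int_{\zeta\sim\xi}a(\zeta)\,d\zeta .
\]
Divide by $a(\xi)\geq\lambda$ and integrate over all headings, which have measure $2\mu$. By symmetry,
\[
2\mu\geq e\lambda\iint_{\zeta\sim\xi}\frac12\Bigl(\frac{a(\zeta)}{a(\xi)}+\frac{a(\xi)}{a(\zeta)}\Bigr)\,d\zeta\,d\xi\geq e\lambda\mu^2 .
\]
Together with Proposition \ref{circle}, this proves the following.

\begin{proposition}\label{cost}
If any two junctions of $Q$ are joined by a unique shortest path, then $\lambda(Q)\leq2/(e\mu)$, so the factor \eqref{price} is at least $e$. The circle has $\lambda(Q)=2/(e\mu)$.
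\end{proposition}

\section{Conclusion}\label{end}

An Attacker who is as fast as the Patroller can shadow him and leave when he heads away from her target. He must therefore be ready at all times to turn and run to any node behind him. Each such turn abandons a run that was protecting the nodes ahead. The system \eqref{system} and the turning equation \eqref{turning} express this conflict, and in the cases we have treated the value is determined by the point at which they cease to be solvable.

Several questions remain. We have no exact formula for trees when the distances between junctions and leaves are not multiples of $j$. Proposition \ref{general} keeps the shape of the network fixed, so it does not cover large grids. Our patrols keep their guarantees against a slower or stationary Attacker, but our upper bounds use her ability to keep up with him. The value of a long line against such an Attacker, with unrestricted patrols, is not determined here.

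\end{document}
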